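# On what overlap bounds can and cannot falsify in instrumental variable models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Miranda (2026) tests instrument validity by bounding response-type probabilities with *overlaps*, the integrals of pointwise minima of the outcome's sub-densities. The test is sharp for binary instruments. I determine how far it can be improved when the instrument takes $K$ values, in the worst case over finite treatment sets and linear restrictions on selection. If the data have the overlaps of a valid model, a fraction $1/(K-1)$ of the population can obey that model. A finite linear system delivers this guarantee. No test based on overlaps guarantees more, even with a binary treatment and unrestricted selection. The corresponding guarantee of Miranda's inequalities is exactly $1/\binom{K-1}{\lfloor (K-1)/2\rfloor}$. In total variation, the worst accepted data lie at distance $1-(1+o(1))\ln\ln K/\ln K$ from the model for the best overlap test, and at distance $1-\Theta(K^{-1/2})$ for Miranda's. These last two worst cases use a growing number of treatments, and the first of them restricts selection.

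## 1 Introduction

Let an instrument $Z$ with $K$ values be randomly assigned, and let a discrete treatment and an arbitrary outcome satisfy
$$X=t(Z),\qquad Y=Y(X).$$
The random function $t$ is the unit's instrument-response type, and its distribution may be restricted. The second equation is the exclusion restriction. Write $\phi_{x,z}$ for the sub-density of $Y$ on the event $X=x$, given $Z=z$. Miranda (2026) observes that the share of *sufficient takers*, the units that take $x$ at every instrument value in a set $S$, cannot exceed the overlap
$$\Psi_{x,S}=\int\min_{z\in S}\phi_{x,z}\,d\mu .$$
The resulting test reduces the outcome to finitely many numbers, and it is sharp when $K=2$. For larger $K$, Miranda proves necessity.

This paper asks how large a violation those inequalities can miss, and how much better any use of the same numbers can do. The second question also concerns several other IV tests, which turn out to depend on the data only through overlaps (section 2.2).

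**The guarantees:** I measure fit in two ways. The *valid share* is the largest fraction of the population that can obey the model. The *agreement* is one minus the total variation distance to the model, taken at the worst instrument value. A test's guarantee is the worst fit among the distributions it accepts. Over all finite treatment sets and all linear restrictions on selection, the guarantees are:

| | Valid share | Agreement |
|---|---|---|
| Sufficient-takers inequalities | $1\big/\binom{K-1}{\lfloor (K-1)/2\rfloor}$ | $\Theta(K^{-1/2})$ |
| Best test based on overlaps | $1/(K-1)$ | $(1+o(1))\ln\ln K/\ln K$ |

Thus Miranda's guarantee on the valid share can be improved exponentially without estimating anything new. The second row is the limit of all such improvements.

The entry $1/(K-1)$ is attained with a binary treatment and unrestricted selection. In that setting the entry above it is attained up to a factor $2(K+1)$. The examples for the second column use many treatments, and the one for its lower entry rules out some response types.

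I also give bounds for each selection model. They yield a dichotomy: either the sufficient-takers test is sharp under every further restriction, or under some further restriction every overlap test misses a violation by half the population. All results concern population distributions.

**Other related work:** Bonet (2001) showed that the inequality of Pearl (1995) is incomplete for three-valued instruments. Song et al. (2024) characterize the categorical model with unrestricted selection. Kaido and Ponomarev (2025) derive inequalities for general support restrictions and prove them sharp under a regularity condition. Boushehrian et al. (2026) show that a complete list of inequalities grows exponentially with the outcome's support. These papers address whether a test is complete and how large a complete test must be. I know of no earlier bound on what the overlaps leave undetected.

Several tools are borrowed. The valid share is one minus the mixture index of fit of Rudas, Clogg and Lindsay (1994). Overlaps of probability measures are known as Doeblin coefficients (Makur and Singh, 2023). Working in the region under a density is a standard coupling device; see Angel and Spinka (2019). Log-uniform random scales are familiar from online bidding (Chrobak et al., 2008). One example uses null designs, as in Graver and Jurkat (1973).

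Section 2 sets up the problem. Section 3 treats the best overlap test, section 4 the sufficient-takers test, and section 5 particular selection models. Section 6 concludes, and the proofs are in appendix A.

## 2 Overlap tests: Notation and framework

### 2.1 The IV model and its overlaps

The sets $\mathcal X$ and $\mathcal Z$ are finite, with $|\mathcal Z|=K\ge2$. Outcome spaces are standard Borel. Each embeds in $\mathbb R$, so one may fix $\mathcal Y=\mathbb R$ throughout.

A *law* $P=(P_z)_{z\in\mathcal Z}$ lists the distributions of $(X,Y)$ given $Z=z$. Its sub-densities $\phi_{x,z}$ are taken with respect to a $\sigma$-finite measure $\mu$. For nonempty $S\subseteq\mathcal Z$, put
$$\psi_{x,S}=\min_{z\in S}\phi_{x,z},\qquad \Psi_{x,S}=\int\psi_{x,S}\,d\mu,\qquad \pi_{x,z}=\Psi_{x,\{z\}}=P_z(X=x).$$
Two laws are *twins* if all their overlaps $\Psi_{x,S}$ coincide. In particular, twins have the same treatment probabilities.

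A *type* is a map $t:\mathcal Z\to\mathcal X$, and $t^{-1}(x)$ is its *take-up set* for $x$. For a distribution $p$ over types, let
$$q_x(A)=p\{t:t^{-1}(x)=A\}.$$
A law $Q$ belongs to $\mathcal M(p)$ if there is a random vector $(t,(Y(x))_{x\in\mathcal X})$ with $t\sim p$ such that $(t(z),Y(t(z)))\sim Q_z$ for every $z$.

A *restriction* $\mathcal R$ is a nonempty set of type distributions defined by finitely many fixed linear inequalities. Write $\mathcal M(\mathcal R)=\bigcup_{p\in\mathcal R}\mathcal M(p)$. A *type restriction* is the set $\Delta(\mathcal T)$ of all distributions on a set $\mathcal T$ of types. Selection is *unrestricted* if every $p$ is allowed.

### 2.2 Tests and their guarantees

**Definition 2.1.** An *overlap test* is a rule that accepts or rejects each pair $(P,\mathcal R)$, depends on $P$ only through its overlaps, and accepts whenever $P\in\mathcal M(\mathcal R)$.

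The *sufficient-takers test* (Miranda, 2026, corollary 5.1) accepts if some $p\in\mathcal R$ satisfies
$$\sum_{A\supseteq S}q_x(A)\le\Psi_{x,S}\quad\text{for all }x\text{ and }S\neq\emptyset,\text{ with equality when }|S|=1. \tag{1}$$

Other examples follow from two facts. First, $\phi_{x,z}\le\phi_{x,z'}$ almost everywhere if and only if $\Psi_{x,\{z,z'\}}=\pi_{x,z}$. Second,
$$\int\max_{z\in S}\phi_{x,z}\,d\mu=\sum_{\emptyset\ne S'\subseteq S}(-1)^{|S'|+1}\Psi_{x,S'} .$$
Hence the conditions of Pearl (1995), Kitagawa (2015) and Bai, Huang and Tabord-Meehan (2024) are overlap tests. Miranda shows the same for the binary-instrument conditions of Kwon and Roth (2024).

The independent-set inequalities of Kaido and Ponomarev (2025) also form an overlap test, for a finite outcome and a type restriction that allows all constant types. In that case an independent set contains each pair $(x,y)$ at no more than one instrument value, and compatibility across treatments does not depend on $y$. The inequalities therefore reduce to bounds $\sum_x\int\max_{z\in S_x}\phi_{x,z}\,d\mu\le1$ for suitable sets $S_x$.

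**Definition 2.2.** Write $cQ\le P$ if $cQ_z\le P_z$ for every $z$. The *valid share* and the *agreement* are
$$v_{\mathcal R}(P)=\sup\{c\ge 0:cQ\le P\text{ for some }Q\in\mathcal M(\mathcal R)\},$$
$$a_{\mathcal R}(P)=1-\inf_{Q\in\mathcal M(\mathcal R)}\max_z\mathrm{TV}(P_z,Q_z).$$

Always $0\le v_{\mathcal R}\le a_{\mathcal R}\le1$. With unrestricted selection, $1-v_{\mathcal R}(P)$ is the sharp lower bound on the share of units that violate exclusion.

Every overlap test must accept a law that has a twin in $\mathcal M(\mathcal R)$. The *strongest overlap test* accepts only those laws. Let $v^*(K)$ and $a^*(K)$ be the infima of $v_{\mathcal R}(P)$ and $a_{\mathcal R}(P)$ over all finite $\mathcal X$ and all pairs $(P,\mathcal R)$ that it accepts. Define $v^{\rm st}(K)$ and $a^{\rm st}(K)$ in the same way for the sufficient-takers test.

## 3 The strongest overlap test

### 3.1 A finite linear system

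Let $\sigma$ range over the orderings of $\mathcal Z$, and let $\sigma(S)$ be the first element of $S$ under $\sigma$.

**Proposition 3.1.** *A law has a twin in $\mathcal M(\mathcal R)$ if and only if there are $p\in\mathcal R$ and numbers $\lambda_{x,A,\sigma}\ge0$, for $A\ne\emptyset$, such that, with $u_{x,z,\sigma}=\sum_{A\ni z}\lambda_{x,A,\sigma}$,*
$$\sum_\sigma\lambda_{x,A,\sigma}=q_x(A),\qquad \sum_\sigma u_{x,\sigma(S),\sigma}=\Psi_{x,S},$$
$$u_{x,z,\sigma}\le u_{x,z',\sigma}\quad\text{whenever }z\text{ precedes }z'\text{ in }\sigma .$$

Like (1), this system has known coefficients, and the data enter only through its right-hand side. The partition of outcomes by orderings comes from Miranda's proof of proposition 5.1.

### 3.2 The valid share

**Theorem 3.1.** *For every $K\ge2$, $v^*(K)=1/(K-1)$. More precisely:*

1. *If $P$ has a twin in $\mathcal M(p)$, then some $Q\in\mathcal M(p)$ satisfies $Q\le(K-1)P$.*
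2. *With a binary treatment, a finite outcome and unrestricted selection, some valid law has a twin with valid share $1/(K-1)$.*

For part 2, let $n=K-1$ and $\mathcal Z=\{0,1,\dots,n\}$. A unit draws $J$ uniformly from $\{1,\dots,n\}$. It takes treatment $0$ when $z\in\{0,J\}$ and treatment $1$ otherwise. Its outcomes are $Y(0)=0$ and $Y(1)=J$. Call the resulting valid law $P^\circ$. Let $P$ equal $P^\circ$ except at $z=0$, where
$$P_0(X=0,Y=0)=\frac1n,\qquad P_0(X=0,Y=1)=1-\frac1n. \tag{2}$$
No overlap changes. Yet the instrument values $1,\dots,n$ together reveal that every unit obeying exclusion has $Y(0)=0$, and (2) leaves room for only a share $1/n$ of such units.

For $K\ge3$, this law violates an inequality of the kind found by Bonet (2001) and by Boushehrian et al. (2026, theorem 6). The new points are that it has a valid twin and that no twin of a valid law has a smaller valid share.

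### 3.3 Total variation

The law in (2) can be repaired by changing a fraction $1/n$ of the outcomes at each of the values $1,\dots,n$. One might therefore hope that overlaps miss only violations that are small in total variation. The next result rules this out once selection may be restricted.

**Theorem 3.2.** *As $K\to\infty$, $a^*(K)=(1+o(1))\ln\ln K/\ln K$. More precisely:*

1. *Let $K\ge3$ and $b=\ln K$. If $P$ has a twin in $\mathcal M(\mathcal R)$, then*
$$a_{\mathcal R}(P)\ge\Big(1-\frac1b\Big)\frac{\ln b}{b+2\ln b}.$$
2. *Let $m\ge3$ and $K\ge m2^{m-1}$. There is a type restriction $\mathcal R$ on $m2^{m-1}$ treatments, allowing all constant types, and a law $P$ with a twin in $\mathcal M(\mathcal R)$ such that*
$$a_{\mathcal R}(P)\le\frac{\log_2m+3}{m}.$$

The example uses the outcome
$$Y=U\,\pi_{X,Z},\qquad U\text{ uniform on }(0,1)\text{ and independent of }(X,Z). \tag{3}$$
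Here the instrument acts on the outcome directly, through the propensity score. The overlaps nevertheless equal $\min_{z\in S}\pi_{x,z}$, exactly as for a constant outcome.

## 4 The sufficient-takers inequalities

Let $W_K=\binom{K-1}{\lfloor(K-1)/2\rfloor}$, which is of order $2^K/\sqrt K$.

**Theorem 4.1.** *For every $K\ge2$:*

1. *$v^{\rm st}(K)=1/W_K$.*
2. *With a binary treatment and unrestricted selection, some law passes the sufficient-takers test, satisfies Pearl's inequality $\int\max_z\phi_{x,z}\,d\mu\le1$ for both treatments, and has valid share at most $2(K+1)/W_K$.*

The exact value in part 1 is attained with a restriction that fixes $p$. Part 2 shows that the exponential decay does not depend on such a restriction.

Since $W_K=K-1$ for $K\le4$, the sufficient-takers test has the best possible valid-share guarantee up to four instrument values. It falls short for every larger $K$. At $K=20$, the law constructed for part 2 has valid share below $0.024\%$, whereas the strongest overlap test rejects every law with valid share below $5.2\%$.

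**Theorem 4.2.** *For every $K\ge2$,*
$$\frac1{2\lceil\sqrt K\rceil}\le a^{\rm st}(K)\le\frac2{\sqrt K}+\frac1K .$$
*The upper bound is achieved with unrestricted selection and $\lceil\sqrt K\rceil$ treatments.*

In the example for the upper bound, the treatment is independent of the instrument and the outcome equals the instrument with probability $1-1/\lceil\sqrt K\rceil$.

## 5 Overlap tests and response type restrictions

Fix a nonempty set $\mathcal T$ of types. Define $v^*(\mathcal T)$ and $v^{\rm st}(\mathcal T)$ as before, now over restrictions $\mathcal R\subseteq\Delta(\mathcal T)$. The two guarantees are controlled by different features of the take-up sets.

**Definition 5.1.**

1. The *width* $W(\mathcal T)$ is the largest number of take-up sets for one treatment, among types in $\mathcal T$, that share an instrument value and are pairwise incomparable under inclusion.
2. A *configuration* consists of $x\in\mathcal X$, $z^*\in\mathcal Z$, $D\subseteq\mathcal Z$ and $p\in\Delta(\mathcal T)$ such that every type in the support of $p$ takes $x$ at $z^*$ and at some point of $D$. Its *ratio* is $1/\max_{z\in D}p\{t(z)=x\}$. The *spread* $\nu(\mathcal T)$ is the supremum of these ratios.

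**Theorem 5.1.** *For every nonempty $\mathcal T$:*

1. $\dfrac1{e\,\nu(\mathcal T)}\le v^*(\mathcal T)\le\dfrac1{\nu(\mathcal T)}$.
2. *If $p\in\Delta(\mathcal T)$ satisfies (1), some $Q\in\mathcal M(p)$ satisfies $Q\le W(\mathcal T)P$. Hence $v^{\rm st}(\mathcal T)\ge1/W(\mathcal T)$. Equality holds if a treatment attaining the width has every singleton among its take-up sets.*

Call $\mathcal T$ *laminar* if any two take-up sets for the same treatment are nested or disjoint.

**Corollary 5.1.** *If $\mathcal T$ is laminar, the sufficient-takers test is sharp for every $\mathcal R\subseteq\Delta(\mathcal T)$. Otherwise there is a type restriction $\mathcal R\subseteq\Delta(\mathcal T)$ under which every overlap test accepts a law with valid share at most $1/2$.*

Every $\mathcal T$ is laminar when $K=2$, so the corollary contains Miranda's binary sharpness theorem. It also covers the unordered monotonicity of Heckman and Pinto (2018), under which the take-up sets for each treatment are nested.

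**Corollary 5.2.** *Let $\mathcal X$ and $\mathcal Z$ be totally ordered, each with at least three elements, and let $\mathcal T$ consist of the nondecreasing types, as in Angrist and Imbens (1995). Then*
$$v^{\rm st}(\mathcal T)=\frac1{\lceil K/2\rceil},\qquad \frac1{2e}\le v^*(\mathcal T)\le\frac12 .$$

These worst cases range over restrictions added to $\mathcal T$. They do not exclude a sharp overlap test for $\Delta(\mathcal T)$ itself.

## 6 Conclusion

With $K$ instrument values, overlaps can certify in the worst case that a share $1/(K-1)$ of the population is compatible with the model. Sharpness for binary instruments is the case $K=2$ of this formula. The sufficient-takers inequalities certify exponentially less, and proposition 3.1 closes that gap with the same statistics. A better worst-case guarantee requires other features of the outcome distribution.

## A Proofs

Three elementary facts are used repeatedly.

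- The quantity $1-\mathrm{TV}(P_z,Q_z)$ is the integral of the minimum of the two sub-densities, summed over $x$.
- If $cQ\le P$ with $c>0$, then almost every unit generating $Q$ avoids any given $P_z$-null event at $z$.
- An example can be *padded* to a larger $K$ by adding copies of one instrument value and extending laws and types by copying. Padding preserves validity, twins, (1) and Pearl's inequality. It cannot increase $v$ or $a$, because deleting the copies turns any valid $Q$ into a valid law for the original example.

### A.1 Two lemmas

**Lemma A.1.** *Let $\lambda_{x,A}\ge0$, for $A\ne\emptyset$, be measurable functions with $\int\lambda_{x,A}\,d\mu=q_x(A)$. Then the functions*
$$\phi_{x,z}=\sum_{A\ni z}\lambda_{x,A} \tag{4}$$
*are the sub-densities of a law in $\mathcal M(p)$. Every law in $\mathcal M(p)$ arises in this way.*

*Proof.* Draw $t\sim p$. Given $t$, draw the $Y(x)$ independently, with density $\lambda_{x,A}/q_x(A)$ for $A=t^{-1}(x)$, and arbitrarily if $A$ is empty. This gives (4).

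Conversely, let $\lambda_{x,A}$ be the sub-density of $Y(x)$ on the event $t^{-1}(x)=A$. It exists because that measure is dominated by $\phi_{x,z}\,d\mu$ for any $z\in A$. ∎

I choose versions for which (4) holds everywhere, all values are finite, and $\lambda_{x,A}\equiv0$ when $q_x(A)=0$. Then $\lambda_{x,A}\le\psi_{x,A}$.

The *lift* $\hat P$ of a law $P^\circ$ has outcome $(y,s)\in\mathcal Y\times(0,\infty)$ and sub-densities $\mathbf 1\{s\le\phi^\circ_{x,z}(y)\}$ with respect to $\mu\otimes\mathrm{Leb}$.

**Lemma A.2.** *If $P$ is a twin of $P^\circ$, there are treatment-specific Markov kernels on outcomes that transform the lift $\hat P$ of $P^\circ$ into $P$. This transformation maps $\mathcal M(p)$ into $\mathcal M(p)$, preserves inequalities between measures, and does not increase total variation.*

*Proof.* Fix $x$. Let $B^\circ(y,s)=\{z:s\le\phi^\circ_{x,z}(y)\}$, and define $B(y',s')$ likewise from $P$. For nonempty $S$, both $\{B^\circ\supseteq S\}$ and $\{B\supseteq S\}$ have product measure $\Psi_{x,S}$. By inclusion–exclusion, $\{B^\circ=S\}$ and $\{B=S\}$ have the same finite measure.

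Given $(y,s)$ with $B^\circ(y,s)=S$, draw $(y',s')$ from the normalized product measure on $\{B=S\}$ and output $y'$. The kernel is arbitrary if $S$ is empty or that measure is zero. For every $z$, it sends the product measure on $\{z\in B^\circ\}$ to the first marginal of the product measure on $\{z\in B\}$. That marginal has density $\phi_{x,z}$.

Applying the kernel for $x$ to each potential outcome $Y(x)$ shows that $\mathcal M(p)$ is preserved. The other two properties hold for all Markov kernels. ∎

**The common construction.** Suppose $P$ has a twin $P^\circ\in\mathcal M(p)$. Decompose $P^\circ$ as in (4), fix $x$ and $y$, and drop them from the notation. Thus $\phi_z$, $\psi_A$ and $\lambda_A$ are numbers attached to $P^\circ$. For each $A$ with $\lambda_A>0$, choose a probability density $\kappa_A$ on $(0,\infty)$. By lemma A.1,
$$\ell_z(s)=\sum_{A\ni z}\lambda_A\kappa_A(s) \tag{5}$$
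are the sub-densities of a law in $\mathcal M(p)$ on the lifted outcome space. By lemma A.2, it suffices to compare $\ell_z$ with $\mathbf 1_{(0,\phi_z]}$. All choices of $\kappa_A$ below are explicit and jointly measurable in $(y,s)$.

### A.2 Proofs for section 3

**Proof of proposition 3.1.** Take a twin in $\mathcal M(p)$ and decompose it as in (4). For each $x$, partition its outcomes by the ordering $\sigma$ that sorts $(\phi_{x,z}(y))_z$ increasingly, breaking ties by a fixed rule. Let $\lambda_{x,A,\sigma}$ be the integral of $\lambda_{x,A}$ over the cell $\sigma$. On that cell $\psi_{x,S}=\phi_{x,\sigma(S)}$, so the system holds.

Conversely, by lemma A.1 a solution defines a law in $\mathcal M(p)$ with outcome $\sigma$ and sub-densities $u_{x,z,\sigma}$. The order constraints give $\min_{z\in S}u_{x,z,\sigma}=u_{x,\sigma(S),\sigma}$. Its overlaps are therefore $\Psi_{x,S}$. ∎

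**Proof of theorem 3.1.**

*Part 1.* Use (5), and label the instrument values so that $\phi_1\le\dots\le\phi_K$. For $|A|\ge2$, let $\kappa_A$ be uniform on $(0,\psi_A]$.

Such a set has smallest element $j\le K-1$, and then $\psi_A=\phi_j$. By (4), the sets with smallest element $j$ have total weight at most $\phi_j$. Together they contribute at most $1$ to (5) at any $s$. Hence the contribution $\ell'_z$ of all sets of size at least two satisfies
$$\ell'_z\le(K-1)\mathbf 1_{(0,\phi_z]},\qquad\int\ell'_z\,ds=\phi_z-\lambda_{\{z\}} .$$
The residual $(K-1)\mathbf 1_{(0,\phi_z]}-\ell'_z$ is nonnegative and has integral $(K-2)\phi_z+\lambda_{\{z\}}\ge\lambda_{\{z\}}$. Take $\kappa_{\{z\}}$ proportional to it. Then $\ell_z\le(K-1)\mathbf 1_{(0,\phi_z]}$, and lemma A.2 gives the claim.

*Part 2.* Take the laws of section 3.2. Their sub-densities for treatment $1$ agree. For treatment $0$, both have $\Psi_{0,\{0\}}=1$ and $\Psi_{0,S}=1/n$ for every other $S$. So they are twins.

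Let $cQ\le P$ with $Q$ valid and $c>0$. If a unit takes treatment $0$ at some $z\ge1$, then $Y(0)=0$, since no other untreated outcome occurs there. Almost every unit does take treatment $0$ at some $z\ge1$. Otherwise $Y(1)=j$ for some $j\in\{1,\dots,n\}$, and the unit would display $(X,Y)=(1,j)$ at $z=j$, a $P_j$-null event.

Almost every unit also takes treatment $0$ at $z=0$. Thus $Q_0$ is concentrated on $(0,0)$, and (2) gives $c\le1/n$. Part 1 gives equality. ∎

**Proof of theorem 3.2.**

*Part 1.* Let $\Lambda=\ln(Kb^2)=b+2\ln b\ge b$. In (5), take
$$\kappa_A(s)=\frac1{\Lambda s}\,\mathbf 1\{\psi_A/b\le s\le Kb\,\psi_A\}.$$
Fix $z$ with $\phi_z>0$. A set with $\psi_A<\phi_z/(Kb)$ contains some $z'$ with $\phi_{z'}<\phi_z/(Kb)$. By (4), such sets have total weight at most $\phi_z/b$.

For every other $A\ni z$ we have $\phi_z/(Kb)\le\psi_A\le\phi_z$, so the support of $\kappa_A$ contains $[\phi_z/b,\phi_z]$. On this interval,
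$$\ell_z(s)\ge\frac{(1-1/b)\phi_z}{\Lambda s},$$
and the right side is at most $b/\Lambda\le1$. Therefore
$$\int\min\{\ell_z,\mathbf 1_{(0,\phi_z]}\}\,ds\ge\Big(1-\frac1b\Big)\frac{\ln b}{\Lambda}\,\phi_z .$$
Integrate over $y$, sum over $x$, and apply lemma A.2.

*Part 2.* Let $N=2^{m-1}$. By padding, assume $K=mN$. Set
$$\mathcal X=\mathcal Z=\mathbb Z_m\times\mathbb Z_N,\qquad D_j=\{j\}\times\{0,\dots,2^j-1\}\quad(0\le j<m).$$
Given an index $i\in\mathbb Z_m$ and points $d_j\in D_j$, define a type by $t(z)=z-d_j$ whenever the first coordinate of $z$ is $i+j$. This type uses exactly the $N$ treatments with first coordinate $i$. It takes each such $x$ exactly once in each set $x+D_j$, and nowhere else.

Let $\mathcal R$ allow these types and the constant types. Drawing $i,d_0,\dots,d_{m-1}$ independently and uniformly gives
$$\pi_{x,z}=2^{-j}/m\quad\text{if }z\in x+D_j,$$
and $\pi_{x,z}=0$ if there is no such $j$. With a constant outcome this law is in $\mathcal M(\mathcal R)$. Let $P$ be its twin (3), whose sub-densities are $\mathbf 1_{(0,\pi_{x,z}]}$.

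Put $I_k=(2^{-k-1}/m,2^{-k}/m]$ for $0\le k\le m-2$, and $I_{m-1}=(0,2^{1-m}/m]$. Each $P_z$ is concentrated on the cells $E_{x,k}=\{X=x,Y\in I_k\}$. Moreover, $P_z(E_{x,k})\le2^{-k}/m$, and this probability is zero unless $z\in x+D_j$ for some $j\le k$. For $Q\in\mathcal M(\mathcal R)$, therefore,
$$\sum_z\big(1-\mathrm{TV}(P_z,Q_z)\big)\le\sum_{x,k}\sum_{j\le k}\min\Big\{\frac{2^{j-k}}m,\ \sum_{z\in x+D_j}Q_z(E_{x,k})\Big\}. \tag{6}$$

Let $\alpha$ be the mass of constant types in $Q$. They add at most $\alpha\sum_j|D_j|\le2N\alpha$ to the right side.

Let $u_{x,k}$ be the probability that a unit has a nonconstant type that uses $x$ and has $Y(x)\in I_k$. Nonconstant types contribute exactly $u_{x,k}$ to each innermost sum in (6). Also $\sum_{x,k}u_{x,k}\le N(1-\alpha)$.

Set $h=\lceil\log_2m\rceil\ge2$. Bounding the terms with $k-j<h$ by $u_{x,k}$ and summing the others gives
$$\sum_{j\le k}\min\{2^{j-k}/m,\ u_{x,k}\}\le h\,u_{x,k}+2^{1-h}/m .$$
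There are $m^2N$ pairs $(x,k)$. So (6) is at most
$$2N\alpha+hN(1-\alpha)+mN2^{1-h}\le(h+2)N .$$
Dividing by $K=mN$ bounds the average over $z$, and hence the minimum, by $(h+2)/m\le(\log_2m+3)/m$.

Finally, take the largest $m$ with $m2^{m-1}\le K$. Then $m\sim\log_2K$, and the bounds in both parts are $(1+o(1))\ln\ln K/\ln K$. ∎

### A.3 Proofs for section 4

**Proof of theorem 4.1.**

*Part 1.* Sperner's (1928) theorem states that the largest family of pairwise incomparable subsets of a $(K-1)$-element set has size $W_K$. Hence the width of the set of all types is at most $W_K$. When $|\mathcal X|\ge2$, every subset of $\mathcal Z$ is a take-up set and the width equals $W_K$. Apply part 2 of theorem 5.1, which is proved independently in section A.4.

*Part 2.* First let $K=2m$, and put
$$C=\binom{2m}m-\binom{2m}{m-1}=\frac1{m+1}\binom{2m}m .$$
I construct a law with valid share at most $4/C=(K+2)/W_K$. Padding and $W_{2m+1}=2W_{2m}$ then cover odd $K$. If $m\le2$, then $4/C\ge1$ and any valid law will do. So let $m\ge3$, which gives $C\ge5$.

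*A signed weighting.* Let $H$ be the space of real functions $f$ on the $m$-subsets of $\mathcal Z$ that satisfy
$$\sum_{A\supseteq S}f(A)=0 \tag{7}$$
for all $S$ with $|S|=m-1$. Counting equations gives $\dim H\ge C$. Summing (7) over the $(m-1)$-sets that contain a smaller set extends it to all $|S|<m$.

Let $f$ be an extreme point of $\{f\in H:\|f\|_\infty\le1\}$. At least $\dim H$ of its values are $\pm1$. Otherwise a nonzero element of $H$ would vanish on those coordinates, and $f$ could be perturbed in both directions. Writing $f_\pm$ for the positive and negative parts, we obtain
$$F:=\sum_Af_+(A)=\sum_Af_-(A)\ge C/2>2 .$$
By inclusion–exclusion and (7),
$$f(A^c)=\sum_{S\subseteq A}(-1)^{|S|}\sum_{B\supseteq S}f(B)=(-1)^mf(A).$$
Thus $\sum_{A\ni z}|f(A)|=F$ for every $z$. Combined with (7), this gives $\sum_{A\ni z}f_\pm(A)=F/2$.

*The law.* The outcomes are the $m$-subsets and one further symbol $*$. Define
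$$P_z(X=0,Y=A)=\frac{f_+(A)}F\,\mathbf 1\{z\notin A\},$$
$$P_z(X=1,Y=A)=\Big(1-\frac2F\Big)\frac{f_-(A)}F\,\mathbf 1\{z\in A\},\qquad P_z(X=1,Y=*)=\frac1F .$$
Each treatment has probability $1/2$ at every $z$. The two integrals in Pearl's inequality equal $1$ and $1-1/F$.

*The test accepts.* Give the type $t=\mathbf 1_A$ probability $f_+(A)/F$. For treatment $0$, (1) holds with equality. For treatment $1$, its left side is $\alpha_S=\sum_{A\supseteq S}f_+(A)/F\le1/2$. If $|S|<m$, then (7) gives
$$\Psi_{1,S}=(1-2/F)\alpha_S+1/F\ge\alpha_S,$$
with equality for singletons. If $|S|\ge m$, then $\alpha_S\le1/F\le\Psi_{1,S}$.

*The valid share is small.* Let $cQ\le P$ with $Q$ valid and $c>0$, and let $T=t^{-1}(1)$. If a unit ever takes treatment $0$, then $Y(0)=A$ with $f(A)>0$, and $t^{-1}(0)\subseteq A^c$. If it never does, $T=\mathcal Z$. In both cases $T$ contains an $m$-set $A$ with $f(A)>0$.

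If $Y(1)$ were an $m$-set $B$, we would need $f(B)<0$ and $B\supseteq T\supseteq A$, which is impossible. Hence $Y(1)=*$ and $|T|\ge m$ almost surely. Summing over $z$,
$$cm\le c\sum_zQ_z(X=1,Y=*)\le 2m/F .$$
So $c\le2/F\le4/C$. For $K=20$ this bound is $4/16796$. ∎

**Proof of theorem 4.2.** Let $n=\lceil\sqrt K\rceil$.

*Lower bound.* Let $p\in\mathcal R$ satisfy (1). Fix $x$ and drop it from the notation. Order $\mathcal Z$ so that $\pi_z$ is nondecreasing, and let $r_A(z)$ be the position of $z$ within $A$. Put $g_z=\phi_z/\pi_z$, or any probability density if $\pi_z=0$. Define $Q\in\mathcal M(p)$ through lemma A.1 by
$$\lambda_A=\frac{q(A)}2\Bigg[\frac1{\min\{n,|A|\}}\sum_{z'\in A:\,r_A(z')\le n}g_{z'}+\frac1K\sum_{z'\in\mathcal Z}g_{z'}\Bigg].$$

Fix $z$ and let $\beta=\sum_{A\ni z:\,r_A(z)\le n}q(A)\le\pi_z$. The sub-density of $Q_z$ is at least
$$\frac12\cdot\frac\beta n\,g_z+\frac1{2K}\sum_{z'}\pi_zg_{z'} .$$
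Since $u\mapsto\min\{\phi_z,u\}$ is concave, the integral of its minimum with $\phi_z$ is at least
$$\frac\beta{2n}+\frac1{2K}\sum_{z'}\int\min\{\phi_z,\pi_zg_{z'}\}\,d\mu. \tag{8}$$
If $z'$ equals or precedes $z$, then $\pi_zg_{z'}\ge\phi_{z'}$. The corresponding integral is then at least $\Psi_{\{z,z'\}}$, which by (1) is at least $\sum_{A\supseteq\{z,z'\}}q(A)$. Summing over these $z'$ gives
$$\sum_{A\ni z}q(A)\,r_A(z)\ge n(\pi_z-\beta).$$
Because $n/K\ge1/n$, (8) is at least $\pi_z/(2n)$. Summing over treatments gives $1-\mathrm{TV}(P_z,Q_z)\ge1/(2n)$ for every $z$.

*Upper bound.* Let $X$ be uniform on $n$ treatments and independent of $Z$. Independently, let $Y=*$ with probability $1/n$ and $Y=Z$ otherwise. Then $\pi_{x,z}=1/n$, and $\Psi_{x,S}=n^{-2}$ for $|S|\ge2$. The uniform distribution over all types satisfies (1), since the left side is $n^{-|S|}$.

A unit obeying exclusion has at most $n$ distinct outcomes. So every valid $Q$ satisfies $\sum_zQ_z(Y=z)\le n$. For some $z$, therefore,
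$$1-\mathrm{TV}(P_z,Q_z)\le P_z(Y\ne z)+Q_z(Y=z)\le\frac1n+\frac nK\le\frac2{\sqrt K}+\frac1K .\qquad∎$$

### A.4 Proofs for section 5

**Proof of theorem 5.1.** Write $\nu=\nu(\mathcal T)$ and $W=W(\mathcal T)$.

*Part 1, lower bound.* Use the common construction, with $p\in\Delta(\mathcal T)$. I claim that for all $z$ and $u>0$,
$$M:=\sum_{A\ni z:\,\psi_A\le u}\lambda_A\le\nu u. \tag{9}$$
Suppose $M>0$, and let $D=\{z':\phi_{z'}\le u\}$. For each $A$ with positive weight in the sum, choose a type in $\mathcal T$ whose take-up set for $x$ is $A$, and give it probability $\lambda_A/M$. This defines a configuration with $z^*=z$. By (4), the probability of taking $x$ at any $z'\in D$ is at most $u/M$. So the ratio is at least $M/u$, which proves (9).

Now take $\kappa_A(s)=s^{-1}\mathbf 1\{\psi_A/e\le s\le\psi_A\}$. Then $\ell_z(s)=0$ for $s>\phi_z$. For other $s$, (9) gives
$$\ell_z(s)\le\frac1s\sum_{A\ni z:\,\psi_A\le es}\lambda_A\le e\nu .$$
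Lemma A.2 yields $Q\in\mathcal M(p)$ with $Q\le e\nu P$.

*Part 1, upper bound.* Take a configuration $(x,z^*,D,p)$ with ratio $\rho$, and let $\mathcal R=\Delta(\operatorname{supp}p)$. The law generated by $p$ with a constant outcome lies in $\mathcal M(\mathcal R)$. Let $P$ be its twin (3).

Suppose $cQ\le P$ with $c>0$ and $Q\in\mathcal M(\mathcal R)$. Almost every unit takes $x$ at some $z\in D$, so $Y(x)\le\pi_{x,z}\le1/\rho$. It also takes $x$ at $z^*$. Hence
$$c\le P_{z^*}(X=x,\ Y\le1/\rho)=1/\rho .$$
Take the supremum of $\rho$ over configurations.

*Part 2, lower bound.* Fix $x$, and let $\mathcal F$ be its family of nonempty take-up sets. Here $\phi_z$ and $\psi_A$ are functions attached to $P$.

I construct functions $\lambda_A\ge0$, for $A\in\mathcal F$, in decreasing order of $|A|$. Let $h_A(y)$ be the maximum of $\sum_{B\in\mathcal C}\lambda_B(y)$ over chains $\mathcal C\subseteq\mathcal F$ of strict supersets of $A$, including the empty chain. The construction maintains
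$$\int\lambda_A\,d\mu=q(A),\qquad\lambda_A+h_A\le\psi_A. \tag{10}$$

Suppose (10) holds for all strict supersets of $A$. A chain of them with least element $B$ has sum at most $\lambda_B+h_B\le\psi_B\le\psi_A$. Thus $h_A\le\psi_A$. Also $h_A\le\sum_{B\supsetneq A}\lambda_B$, so (1) gives
$$\int(\psi_A-h_A)\,d\mu\ge\Psi_A-\sum_{B\supsetneq A}q(B)\ge q(A).$$
Hence $\lambda_A=\theta(\psi_A-h_A)$ satisfies (10) for some $\theta\in[0,1]$.

Dilworth's (1950) theorem states that a finite partially ordered set with no $W+1$ pairwise incomparable elements can be partitioned into at most $W$ chains. Apply it to $\{A\in\mathcal F:z\in A\}$. By (10), the sum of $\lambda_A$ over each chain is at most $\phi_z$. So $\sum_{A\ni z}\lambda_A\le W\phi_z$. Doing this for every $x$, lemma A.1 gives $Q\in\mathcal M(p)$ with $Q\le WP$.

*Part 2, equality.* The case $W=1$ is immediate, so let $W\ge2$. Let $x$ be the treatment in the hypothesis. Let $\mathcal A$ consist of $W$ pairwise incomparable take-up sets for $x$, all containing some $z^*$. Each has at least two elements, and none equals $\mathcal Z$.

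Let $p$ put mass $\varepsilon$ on one type for each set in $\mathcal A$, and mass $(1-W\varepsilon)/K$ on one type for each singleton take-up set. Set $\mathcal R=\{p\}$.

Let $P$ have the treatment probabilities implied by $p$, and a constant outcome under every treatment other than $x$. Under $x$, the outcome is a set $B\subseteq\mathcal Z$, with sub-density $\phi_{x,z}(B)=\omega(B)\mathbf 1\{z\in B\}$. The weights are:

- $\omega(\mathcal Z)=\varepsilon$;
- $\omega(B)=W\varepsilon$ if $|B|\ge2$ and $B$ is a strict subset of a member of $\mathcal A$;
- $\omega(B)=0$ for all other $B$ with $|B|\ge2$;
- $\omega(\{z\})$ is chosen so that $\sum_{B\ni z}\omega(B)=\pi_{x,z}$.

The singleton weights tend to $1/K$ as $\varepsilon\to0$, so they are positive for small $\varepsilon$.

Condition (1) is immediate for the other treatments and for singletons. For $x$ and $|S|\ge2$, its left side is $\varepsilon$ if $S\in\mathcal A$, at most $W\varepsilon$ if $S$ is a strict subset of a member of $\mathcal A$, and zero otherwise. In each case it is at most $\Psi_{x,S}=\sum_{B\supseteq S}\omega(B)$. So the test accepts.

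Let $cQ\le P$ with $c>0$ and $Q\in\mathcal M(p)$. A unit with take-up set $A\in\mathcal A$ must have $Y(x)=B$ with $B\supseteq A$ and $\omega(B)>0$. By incomparability, $B=\mathcal Z$. All these units take $x$ at $z^*$, so
$$cW\varepsilon\le P_{z^*}(X=x,Y=\mathcal Z)=\varepsilon .$$
Hence $c\le1/W$. ∎

**Proof of corollary 5.1.** If $\mathcal T$ is laminar, then $W=1$. For $p\in\mathcal R$ satisfying (1), theorem 5.1 gives $Q\in\mathcal M(p)$ with $Q\le P$. Both consist of probability measures, so $Q=P$.

Otherwise some treatment has take-up sets $A$ and $B$ with points $z^*\in A\cap B$, $z_1\in A\setminus B$ and $z_2\in B\setminus A$. Put equal mass on two corresponding types and take $D=\{z_1,z_2\}$. This configuration has ratio $2$, and the upper-bound construction in part 1 gives the required law. ∎

**Proof of corollary 5.2.** Take-up sets are intervals, and every interval occurs for a treatment that is neither the least nor the greatest.

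Incomparable intervals containing the $k$-th instrument value have distinct left endpoints and distinct right endpoints. So there are at most $\min\{k,K+1-k\}\le\lceil K/2\rceil$ of them. For $k=\lceil K/2\rceil$, the intervals with $k$ elements that contain the $k$-th value attain this number. Thus $W=\lceil K/2\rceil$.

An interval that contains $z^*$ and meets $D$ contains the nearest point of $D$ weakly to the left of $z^*$ or the nearest one weakly to the right. One of these points therefore has take-up probability at least $1/2$, so $\nu\le2$. The model is not laminar, so $\nu\ge2$ by the preceding proof. Theorem 5.1 gives both claims. ∎
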